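# The price of one seasonal penalty per coefficient in time-varying parameter regression

Claude

*Autonomous unpublished manuscript*

**Summary**

Orbe, Ferreira and Rodríguez-Póo (2005) estimate $p$ time-varying regression coefficients, each with a bound on its seasonal differences, by a generalized ridge estimator with one penalty per coefficient. We determine how far the best such estimator can be from minimax. We assume independent Gaussian errors, bounded regressors with stable second moments, a growing number of years, and control parameters that do not depend on the responses. For $p\le2$ the asymptotic ratio of maximum risk to minimax risk is bounded by an absolute constant. For each fixed $p\ge3$ its worst case has exact order $\kappa^{2/27}$, where $\kappa$ is the condition number of the moment matrix scaled by the seasonal bounds. When $p$ is unrestricted and the unscaled condition number is at most $\kappa$, the worst case equals $(9\pi^2\kappa/64)^{1/3}$. In contrast, a full penalty matrix, given by a matrix geometric mean, is asymptotically within 14.2% of minimax in all these cases. The gap between the two types of penalty remains unbounded under a curvature bound with the best bandwidth of order $n^{-1/5}$.

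Keywords: Time varying coefficients, Seasonality, Generalized ridge estimators, Minimax lower bounds, Collinearity

## 1 Introduction

Penalties on the changes of regression coefficients have a long history in econometrics. Examples are the smoothness priors of Gersovitz and MacKinnon (1978) and the flexible least squares of Kalaba and Tesfatsion (1989) and Lütkepohl and Herwartz (1996). The underlying model is

$$y_t=\beta_t^Tx_t+u_t,\qquad t=1,\ldots,n,\tag{1}$$

where $x_t$ holds $p$ regressors and the path $\beta=(\beta_1,\ldots,\beta_n)$ is unknown.

Orbe, Ferreira and Rodríguez-Póo (2005), OFR from now on, suppose that each coefficient changes little from one year to the next. They add these $p$ constraints to the kernel criterion of Robinson (1989). Each constraint brings a multiplier $\lambda_j$, so the result is a ridge estimator with a diagonal penalty matrix. One parameter per coefficient is also the usual choice for varying coefficient splines (Hastie and Tibshirani, 1993). OFR support their estimator by its rate of convergence and by the optimality properties of ridge estimators, and they note that the rate does not depend on $p$.

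Three lines of work bear on its efficiency. The first concerns a single curve. Pinsker (1980), Speckman (1985) and Nussbaum (1985) give sharp minimax constants, and Carter, Eagleson and Silverman (1992) find that a well tuned smoothing spline loses only a few percent. The second concerns several curves or constraints. Matsuda (2022) extends Pinsker's theorem to vector signals in one ellipsoid matched to the loss. Juditsky and Nemirovski (2018) show that general linear estimators are minimax up to a logarithm on intersections of ellipsoids. The upper and lower bounds of Klopp and Pensky (2015) for varying coefficients differ by a power of the condition number of the design. The third line uses matrix smoothing parameters when the path is random, as in the multivariate Hodrick-Prescott filter (Poloni and Sbrana, 2015). To our knowledge, none of these results says what is lost by keeping the penalty diagonal, or whether a ridge estimator can be efficient uniformly in the design.

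We answer both questions for the maximum risk under the constraints of OFR, with Gaussian errors, a stable bounded design and control parameters that do not depend on the responses. Since the constraints are given coefficient by coefficient, one might expect a diagonal penalty to suffice up to a constant. This is true for one or two regressors and false for three or more. We find the exact order of the worst loss for each fixed $p$, and its exact value when $p$ is unrestricted. Suitable cross terms in the penalty bring the asymptotic risk within a factor 1.142 of minimax, whatever the dimension and the collinearity.

Section 2 defines the estimators. Section 3 states the results for a growing number of years. Section 4 turns to the framework of OFR, in which the number of observations per year grows and the bandwidth is of order $n^{-1/5}$. Section 5 describes the designs that give the lower bounds. All proofs are in the Appendix.

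## 2 The estimator with a penalty matrix

There are $m$ years of $s\ge2$ observations, so $n=sm$. A season is a residue class of dates modulo $s$, and $(\Delta\beta)_t=\beta_t-\beta_{t-s}$. The regressors are treated as fixed. We write $|\cdot|$ for the Euclidean norm and use the semidefinite order for matrices.

(A.1) The errors $u_t$ are independent $N(0,1)$.

(A.2) The kernel $K$ is a bounded symmetric density, supported on $[-1,1]$ and nonincreasing on $[0,1]$.

(A.3) The regressors $x_t$ are uniformly bounded.

A known error variance other than one is absorbed by rescaling $y_t$ and $x_t$. Fix positive numbers $\rho_1,\ldots,\rho_p$, put $D=\mathrm{diag}(\rho_1,\ldots,\rho_p)$, and write the seasonal constraints as

$$\Theta_n=\Big\{\beta:\ n^{-1}\sum_{t>s}(\Delta\beta)_{jt}^2\le\epsilon^3\rho_j,\quad j=1,\ldots,p\Big\}.\tag{2}$$

Here $1/\epsilon$ is the order of the number of years worth pooling.

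(A.4) As $n\to\infty$, $\epsilon\to0$ and $m\epsilon\to\infty$. There are a positive definite matrix $M$ and positive integers $N=o(1/\epsilon)$ such that the average of $x_tx_t^T$ over a run of consecutive dates of one season tends to $M$, uniformly over runs of length between $N$ and $2N$.

For bounded i.i.d. regressors with $Ex_tx_t^T=M$, the last condition holds almost surely if $\epsilon\log n\to0$. This follows from Hoeffding's inequality and the Borel-Cantelli lemma.

Given $h\ge0$ and a $p\times p$ matrix $\Lambda\ge0$, let $\widehat\beta_{h,\Lambda}$ minimize

$$\sum_{r=1}^n\sum_{t=1}^nK_{rt}(y_t-\beta_r^Tx_t)^2+\sum_{t>s}(\Delta\beta)_t^T\Lambda(\Delta\beta)_t.\tag{3}$$

The weights are $K_{rt}=(nh)^{-1}K((r-t)/nh)$, and $K_{rt}=1\{r=t\}$ when $h=0$. If the minimizer is not unique we count the risk as infinite. The OFR estimator is the case $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$.

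To define our penalty, put $V=M^{-1}$ and recall the weighted geometric mean

$$V\#_aQ=V^{1/2}(V^{-1/2}QV^{-1/2})^aV^{1/2},\qquad0<a<1.$$

The construction has three steps.

1. Find a maximizer $Q^*$ of the concave program
$$F=\max\{\mathrm{tr}(V\#_{1/3}Q):\ Q\ge0,\ Q_{jj}\le\rho_j\text{ for all }j\}.\tag{4}$$
2. Set
$$P^*=4b_0^{2/3}\,(V\#_{2/3}Q^*),\qquad b_0=\frac29+\frac1{4\sqrt3\,\pi}.\tag{5}$$
This matrix is positive definite by Lemma 4.
3. Minimize (3) with $h=0$ and $\Lambda^*=\epsilon^{-2}(P^*)^{-1}$.

For any $\Lambda$ the normal equations are block tridiagonal within each season. The last step can therefore be done, as in OFR, by a recursion that inverts only matrices of order $p$.

## 3 Asymptotic results

We use the error measure of OFR, $MASE(\tilde\beta)=(np)^{-1}E|\tilde\beta-\beta|^2$, and put

$$\mathcal R_n(\tilde\beta)=p\,\epsilon^{-1}\sup_{\beta\in\Theta_n}MASE(\tilde\beta).$$

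Let $\mathcal R_n^*$ be its infimum over all estimators. Let $\mathcal R_n^d$ be its infimum over the OFR estimators, that is, over $h\ge0$ and diagonal $\Lambda$. These control parameters may depend on the regressors and on the constraints, but not on the responses. The inefficiency of the diagonal penalty is

$$\mathcal E(M,\rho)=\limsup_{n\to\infty}\mathcal R_n^d/\mathcal R_n^*.$$

In this limit $p$, $M$ and $\rho$ are fixed. Our bounds hold for every design satisfying the assumptions, and for the lower limit as well.

For a positive definite matrix $P$ and $\omega\ge0$, define $T_\omega=\omega V(\omega^2V+P)^{-1}$ and

$$b(P)=\sup\sum_i|T_{\omega_i}z_i|^2,\qquad v(P)=\tfrac14\mathrm{tr}(V\#_{1/2}P).\tag{6}$$

The supremum is over finite lists of frequencies $\omega_i\ge0$ and vectors $z_i\in\mathbb R^p$ with $\sum_iz_{ij}^2\le\rho_j$ for each $j$. These two quantities are the limiting maximum squared bias and the limiting variance. Put

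$$R(P)=b(P)+v(P),\qquad R^d=\inf_{P\text{ diagonal}}R(P),\qquad c_*=\Big(\frac3{4\pi^2}\Big)^{1/3}.$$

The first theorem reduces the comparison to matrices of order $p$.

**Theorem 1** *Under (A.1) to (A.4):*

*(i) if $\epsilon^2\Lambda_n\to P^{-1}$, then $\mathcal R_n(\widehat\beta_{0,\Lambda_n})\to R(P)$;*

*(ii) $\mathcal R_n^d\to R^d$;*

*(iii) $c_*F\le\liminf\mathcal R_n^*\le\limsup\mathcal R_n^*\le c_*\sum_jV_{jj}^{2/3}\rho_j^{1/3}$.*

The class (2) contains every periodic path, so any smoothing across seasons has infinite maximum risk. In effect, part (ii) is about $h=0$, which is also the value selected in the empirical application of OFR. Section 4 treats a class in which a positive bandwidth is useful.

The second theorem shows that the full penalty nearly attains the lower bound.

**Theorem 2** *Under (A.1) to (A.4), for every $p$, $M$ and $\rho$,*

$$\lim\mathcal R_n(\widehat\beta_{0,\Lambda^*})\le\gamma c_*F,\qquad\gamma=\Big(\frac{\pi^2}8+\frac{3\sqrt3\,\pi}{64}\Big)^{1/3}<1.142.$$

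*Consequently $\limsup\mathcal R_n(\widehat\beta_{0,\Lambda^*})/\mathcal R_n^*\le\gamma$, and*

$$\frac{R^d}{\gamma c_*F}\le\mathcal E(M,\rho)\le\frac{R^d}{c_*F}.\tag{7}$$

We now come to the main results. Write $\mathrm{cond}$ for the ratio of the largest to the smallest eigenvalue. Note that $\mathrm{cond}(D^{1/2}MD^{1/2})$ does not depend on the units of the regressors.

**Theorem 3** *Under (A.1) to (A.4), there are absolute constants $c,C>0$ with the following properties.*

*(i) If $p\le2$, then $\mathcal E(M,\rho)\le C$ for all $M$ and $\rho$.*

*(ii) For every $p\ge3$ and $\kappa\ge1$,*

$$c\,\kappa^{2/27}\le\sup\{\mathcal E(M,\rho):\ \mathrm{cond}(D^{1/2}MD^{1/2})\le\kappa\}\le C\,p^{2/3}\kappa^{2/27}.$$

**Theorem 4** *Under (A.1) to (A.4), for every $\kappa\ge1$,*

$$\sup_{p\ge1}\ \sup\{\mathcal E(M,\rho):\ \mathrm{cond}(M)\le\kappa\}=\Big(\frac{9\pi^2\kappa}{64}\Big)^{1/3}.$$

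*The supremum is unchanged if all the $\rho_j$ are required to equal one.*

At $\kappa=1$ this value is about 1.115, the loss of a first-difference penalty for a single curve. Thus collinearity can multiply the loss of the diagonal penalty by $\kappa^{1/3}$, while the loss of the full penalty never exceeds 1.142.

## 4 Selection of the bandwidth

OFR keep the number of years fixed and take $h$ of order $n^{-1/5}$. We now show that the best such bandwidth does not close the gap between the two penalties.

Fix $m\ge2$, put $\epsilon=m^{-1/2}$, and let $s\to\infty$. Let $\Theta_n'$ consist of the paths $\beta_t=\beta(t/n)$ with $\beta(\cdot)$ twice continuously differentiable and

$$\sup|\beta''|^2\le\epsilon,\qquad\beta'(0)=\beta'(1)=0,\qquad n^{-1}\sum_{t>s}(\Delta\beta)_{jt}^2\le n^{-4/5}\epsilon^3\rho_j\quad(j=1,\ldots,p).$$

With this scaling both types of constraint affect the leading term of the risk. The condition at the endpoints removes the boundary bias of a local constant fit. We replace (A.4) by

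(A.5) For a positive definite $M$, $\max_{r\le n}\|\sum_{t\le r}(x_tx_t^T-M)\|=o(n^{3/5})$.

This also holds almost surely for bounded i.i.d. regressors. For $\tau>0$ and a convergent sequence $\Lambda_n\ge0$, whose limit may be zero, consider the constant in front of the rate,

$$C_m=\limsup_{n\to\infty}\ p\,\epsilon^{-1}n^{4/5}\sup_{\Theta_n'}MASE(\widehat\beta_{\tau n^{-1/5},\Lambda_n}).$$

Let $J_m$ be the infimum of $C_m$ over $\tau$ and diagonal sequences, divided by its infimum over $\tau$ and unrestricted sequences.

**Theorem 5** *Assume (A.1) to (A.3) and (A.5). There are constants $c,C>0$, depending only on $K$, such that for every $p$, $M$ and $\rho$, and all $m\ge m_0(M,\rho,K)$,*

$$c\,(R^d/F)^{6/7}\le J_m\le C\,(R^d/F)^{6/7}.$$

By (7), $R^d/F$ is within absolute constants of $\mathcal E(M,\rho)$. The exponents $2/27$ and $1/3$ therefore become $4/63$ and $2/7$. In particular, Theorem 3 gives the following.

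**Corollary 1** *In the setting of Theorem 5, $\limsup_{m\to\infty}J_m$ is bounded over $(M,\rho)$ if and only if $p\le2$. For $p\ge3$, cross terms in the penalty can reduce the constant in front of $n^{-4/5}$ by an arbitrarily large factor.*

## 5 Two examples

*An intercept and two regressors.* For $c\in\mathbb R^3$ write $c_\pm=(c_2\pm c_3)/\sqrt2$. Let $k\ge2$, let $\zeta_t,\zeta_t'$ be independent random signs, and take

$$x_{1t}=1,\qquad x_{-,t}=-k^6+k^{9/2}\zeta_t,\qquad x_{+,t}=-1+k^{-9/2}\zeta_t',\qquad\rho=(1,k^{-18},k^{-18}).$$

The vector $(1,\zeta_t,\zeta_t')^T$ has the form $Lx_t$ and has identity second moment matrix. Hence $V=L^TL$, and

$$c^TD^{-1/2}VD^{-1/2}c=c_1^2+k^3(c_1+k^3c_-)^2+k^9(c_1+k^9c_+)^2.\tag{8}$$

To estimate the intercept well, the sum and the difference of the two slopes need penalties of different orders. A diagonal matrix gives both the weight $(\lambda_2+\lambda_3)/2$. We prove that every diagonal choice loses a factor of order at least $k^2$, while the condition number of (8) is of order $k^{27}$. This example settles the exponent, but it needs extreme collinearity before the loss is large.

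*Equicorrelated regressors.* With more regressors, much milder collinearity suffices. Let $\mathbf 1$ be the vector of ones, $\rho=\mathbf 1$ and $V=I+(\kappa-1)\mathbf 1\mathbf 1^T/p$. Then $\mathrm{cond}(M)=\kappa$, and we prove that

$$\mathcal E(M,\rho)\ge\Big(\frac{9\pi^2\kappa}{64}\Big)^{1/3}\Big(1+\frac{\kappa-1}p\Big)^{-2/3}.\tag{9}$$

For $\kappa=p+1$, the matrix $M$ is proportional to the moment matrix of the centered dummies of $p+1$ equally likely categories, with one category omitted. All correlations equal $-1/p$, and yet $\mathcal E\ge0.7\,(p+1)^{1/3}$. So the efficiency of the OFR estimator can deteriorate with the dimension although its rate does not.

Throughout, $M$ and the seasonal bounds are available to both competitors. We make no claim about control parameters selected from the responses.

## APPENDIX

We use three standard properties of $V\#_aQ$ (Kubo and Ando, 1980). It is increasing in both arguments. It satisfies $L(V\#_aQ)L^T=(LVL^T)\#_a(LQL^T)$ for invertible $L$. Finally,

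$$c^T(V\#_aQ)c\le(c^TVc)^{1-a}(c^TQc)^a.\tag{10}$$

The definition also gives $V\#_{1/2}(V\#_{2/3}Q)=V\#_{1/3}Q$.

With $Y=M^{1/2}PM^{1/2}$ we have

$$T_\omega=V^{1/2}\omega(\omega^2I+Y)^{-1}M^{1/2},\qquad W_\omega:=(M+\omega^2P^{-1})^{-1}=V^{1/2}(I+\omega^2Y^{-1})^{-1}V^{1/2}.$$

Diagonalizing $Y$ yields

$$T_\omega^TMT_\omega\le\tfrac14P^{-1},\qquad T_\omega PT_\omega^T\le\tfrac14V,\tag{11}$$

$$\int_0^\infty W_\omega\,d\omega=\tfrac\pi2V\#_{1/2}P,\qquad\int_0^\infty W_\omega MW_\omega\,d\omega=\tfrac\pi4V\#_{1/2}P.\tag{12}$$

Moreover,

$$R(t^2P)=t^{-2}b(P)+t\,v(P),\qquad\min_{t>0}R(t^2P)=3\{b(P)v(P)^2/4\}^{1/3}.\tag{13}$$

Replacing $(V,P)$ by $(aV,a^{1/3}P)$ multiplies $b$, $v$ and $F$ by $a^{2/3}$. Thus $R^d/F$ does not depend on the scale of $V$.

Let $\beta^TA\beta$ be the penalty in (3). Let $G$ be block diagonal with blocks $G_r=\sum_tK_{rt}x_tx_t^T$, and put $S=G+A$ and $\bar G=I_n\otimes M$. The normal equations give

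$$\widehat\beta-\beta=S^{-1}(d-A\beta+\xi),\qquad d_r=\sum_tK_{rt}x_tx_t^T(\beta_t-\beta_r),\quad\xi_r=\sum_tK_{rt}x_tu_t.\tag{14}$$

In Lemmas 1 to 3 we take $h=0$. Then $d=0$, $\mathrm{Cov}(\xi)=G$ and $\mathcal R_n=b_n+v_n$, where

$$b_n=(n\epsilon)^{-1}\sup_{\Theta_n}|S^{-1}A\beta|^2,\qquad v_n=(n\epsilon)^{-1}\mathrm{tr}(S^{-1}GS^{-1}).$$

On scalar paths, $\Delta^T\Delta$ has eigenvalues $4\sin^2(\pi l/2m)$, $l=0,\ldots,m-1$, each with multiplicity $s$. Write them as $\epsilon^2\omega_i^2$, $i=1,\ldots,n$. Let $\theta_i\in\mathbb R^p$ be the coordinates of $\beta$ in an orthonormal eigenbasis. Then (2) reads

$$\sum_iz_{ij}^2\le\rho_j,\qquad z_i=(n\epsilon)^{-1/2}\omega_i\theta_i.$$

If $g$ is piecewise continuous and $|g(\omega)|\le C/(1+\omega^2)$, dominated convergence gives

$$(n\epsilon)^{-1}\sum_ig(\omega_i)\to\frac1\pi\int_0^\infty g(\omega)\,d\omega.\tag{15}$$

**Lemma 1** *Under (A.3) and (A.4), uniformly in $\phi\in\mathbb R^{np}$,*

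$$|\phi^T(G-\bar G)\phi|\le o(1)\,(|\phi|^2+\epsilon^{-2}|\Delta\phi|^2).\tag{16}$$

Proof: Since $N=o(m)$, each season can be divided into runs of length between $N$ and $2N$. Let $\bar\phi$ replace $\phi$ by its mean on each run. Then $|\bar\phi|\le|\phi|$, and the Cauchy-Schwarz inequality gives $|\phi-\bar\phi|\le2N|\Delta\phi|$. By (A.4), $\bar\phi^T(G-\bar G)\bar\phi=o(|\phi|^2)$. As $\|G-\bar G\|$ is bounded, replacing $\bar\phi$ by $\phi$ changes this form by at most

$$CN|\Delta\phi||\phi|\le CN\epsilon(|\phi|^2+\epsilon^{-2}|\Delta\phi|^2),$$

and $N\epsilon\to0$. •

The next two lemmas use only $\epsilon\to0$, $m\epsilon\to\infty$, (16) and the boundedness of $G\ge0$. They therefore also hold when $s=1$ and $G=\bar G$.

**Lemma 2** *Suppose $\epsilon^2\Lambda_n\to P^{-1}$. Let $\bar A$ correspond to the penalty $\epsilon^{-2}P^{-1}$, and put $\bar S=\bar G+\bar A$. Then*

$$\sup_{\Theta_n}|S^{-1}A\beta-\bar S^{-1}\bar A\beta|^2=o(n\epsilon),\qquad\pm(S^{-1}GS^{-1}-\bar S^{-1}\bar G\bar S^{-1})\le o(1)\bar S^{-1},\tag{17}$$

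*and $\mathrm{tr}\,\bar S^{-1}=O(n\epsilon)$. Furthermore $b_n\to b(P)$ and $v_n\to v(P)$.*

Proof: We have $\phi^T\bar S\phi\ge c(|\phi|^2+\epsilon^{-2}|\Delta\phi|^2)$ and $|\phi^T(A-\bar A)\beta|\le o(1)\epsilon^{-2}|\Delta\phi||\Delta\beta|$. Together with (16), this shows that $\bar S^{-1/2}(G-\bar G)\bar S^{-1/2}$ and $\bar S^{-1/2}(A-\bar A)\bar S^{-1/2}$ tend to zero in norm. Hence

$$S^{-1}=\bar S^{-1/2}(I+o(1))\bar S^{-1/2},$$

and the second part of (17) follows. On $\Theta_n$ we have $|\bar S^{-1/2}\bar A\beta|^2\le\beta^T\bar A\beta=O(n\epsilon)$ and $|\bar S^{-1/2}(A-\bar A)\beta|^2=o(n\epsilon)$. Since $\bar S^{-1}$ is bounded, the first part follows.

In the eigenbasis, $\bar S^{-1}$ has blocks $W_{\omega_i}$. So (12) and (15) give the trace bound and $v_n\to v(P)$. Also

$$(n\epsilon)^{-1}|\bar S^{-1}\bar A\beta|^2=\sum_i|T_{\omega_i}z_i|^2\le b(P).\tag{18}$$

The grid of the $\omega_i$ has mesh at most $\pi/(m\epsilon)$ and its range tends to infinity. Every finite list of frequencies can thus be approximated using distinct indices $i$, and $b_n\to b(P)$. •

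**Lemma 3** *If $b_n+v_n$ is bounded, then the eigenvalues of $\epsilon^2\Lambda_n$ are eventually bounded away from zero and infinity.*

Proof: Let $\lambda$ be an eigenvalue of $\Lambda_n$ with unit eigenvector $a$, and fix $w>0$. We argue along subsequences.

Suppose $\epsilon^2\lambda\to0$. Let $U$ be the space of paths parallel to $a$ whose frequencies are at most $w$. Its dimension is asymptotic to $n\epsilon w/\pi$. On $U$ we have $\phi^TA\phi=o(|\phi|^2)$ and, by (16), $\phi^TG\phi\ge c|\phi|^2$. So $S^{-1/2}GS^{-1/2}$ eventually has at least $\dim U$ eigenvalues above $1/2$. Therefore

$$\|G\|\,n\epsilon\,v_n\ge\mathrm{tr}(GS^{-1}GS^{-1})\ge\tfrac14\dim U.$$

Since $w$ is arbitrary, $v_n\to\infty$.

Suppose $\epsilon^2\lambda\to\infty$. Take $\beta$ parallel to $a$, with a single frequency $\omega_i\to w$ and $|\beta|^2=n\epsilon\min_j\rho_j/\omega_i^2$. It lies in $\Theta_n$ and is an eigenvector of $A$ whose eigenvalue tends to infinity. The vector $\mu=\beta-S^{-1}A\beta$ minimizes $(\beta-\mu)^TG(\beta-\mu)+\mu^TA\mu$, so $\mu^TA\mu\le\|G\||\beta|^2$. The component of $\mu$ along $\beta$ is therefore $o(|\beta|)$. This gives $\liminf b_n\ge\min_j\rho_j/w^2$, and $w$ can be arbitrarily small. •

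**Lemma 4** *Let $f(Q)=\mathrm{tr}(V\#_{1/3}Q)$. Every maximizer $Q^*$ in (4) is positive definite, and the derivative of $f$ satisfies $f'(Q^*)[Q]\le F/3$ for every feasible $Q$.*

Proof: We have $f(Q)=\mathrm{tr}\{V(M^{1/2}QM^{1/2})^{1/3}\}$. If $Q$ is singular, then $f(Q+tV)\ge f(Q)+t^{1/3}\lambda_{\min}(V)$. Dividing $Q+tV$ by $1+O(t)$ restores feasibility at a cost $O(t)$. So a singular $Q$ is not a maximizer. The first order condition and Euler's identity now give $f'(Q^*)[Q]\le f'(Q^*)[Q^*]=F/3$. •

**Proof of Theorem 1:** Part (i) is Lemma 2.

For (ii), if $K_{r,r+1}=0$ the estimator is one with $h=0$ and a rescaled penalty. Otherwise choose $t_0$ with $x_{t_0}\ne0$ and a date $r$ adjacent to it. Let $\beta_t=x_{t_0}$ on the season of $t_0$ and $\beta_t=0$ elsewhere. In (14), $A\beta=0$ and $x_{t_0}^Td_r\ge K_{rt_0}|x_{t_0}|^4>0$. The bias is thus nonzero, and all multiples of $\beta$ lie in $\Theta_n$, so the maximum risk is infinite.

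We may therefore take $h=0$. Part (i) gives $\limsup\mathcal R_n^d\le R^d$. By Lemma 3, along any subsequence of nearly optimal diagonal penalties there is a further subsequence with $\epsilon^2\Lambda_n\to P^{-1}$, where $P$ is diagonal and positive definite. Part (i) then gives $\liminf\mathcal R_n^d\ge R^d$.

For the lower bound in (iii) we use the Gaussian prior of Pinsker (1980) in a suitable basis. Let $q_j$ and $a_j$ be the eigenvalues and orthonormal eigenvectors of $M^{1/2}Q^*M^{1/2}$. Put $w_j=(6\pi q_j)^{1/3}$ and fix $\delta\in(0,1)$. Let $\theta_i=V^{1/2}\sum_j\zeta_{ij}a_j$. The $\zeta_{ij}$ are independent $N(0,w_j/\omega_i-1)$ when $\delta w_j\le\omega_i<w_j$, and zero otherwise. By (15),

$$E\sum_iz_iz_i^T\to\Big(6\int_\delta^1x(1-x)\,dx\Big)Q^*.$$

The factor is less than one, and the entries have variance $O(1/(n\epsilon))$. So the prior probability of $\Theta_n$ tends to one.

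The frequencies involved are bounded. By Lemma 1, the information matrix of the nonzero $\zeta_{ij}$ is therefore $I+o(1)$ in operator norm. Their posterior covariance lies between $1-o(1)$ and $1+o(1)$ times the diagonal matrix with entries $1-\omega_i/w_j$. By (15), the Bayes risk divided by $n\epsilon$ tends to

$$(1-\delta)^2\sum_j\frac{w_j}{2\pi}\,a_j^TVa_j=(1-\delta)^2c_*F.$$

The intersection of $\Theta_n$ with the support of the prior is compact and convex, with squared radius $O(n\epsilon)$. Projecting an estimator on this set does not increase its risk there. For the projected estimator, the event $\beta\notin\Theta_n$ contributes $o(n\epsilon)$ to the Bayes risk, by the Cauchy-Schwarz inequality and $E|\beta|^4=O(n^2\epsilon^2)$. Letting $\delta\to0$ proves the lower bound.

For the upper bound, take instead $w_j=(6\pi\rho_j/V_{jj})^{1/3}$ and $L_\omega=\mathrm{diag}\{(1-\omega/w_j)_+\}$. Multiply the $i$-th coordinate vector of $\widehat\beta_{0,\epsilon^{-2}I}$ by $L_{\omega_i}(I+\omega_i^2V)$. These multipliers are uniformly bounded. By (17), the risk differs by $o(n\epsilon)$ from that of an estimator whose coordinates have means $L_{\omega_i}\theta_i$ and covariances $L_{\omega_i}VL_{\omega_i}$. Its limiting normalized maximum risk is thus at most

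$$\sum_j\Big(\frac{\rho_j}{w_j^2}+\frac{V_{jj}w_j}{3\pi}\Big)=c_*\sum_jV_{jj}^{2/3}\rho_j^{1/3}.\quad\bullet$$

**Proof of Theorem 2:** The use of a least favorable moment matrix is familiar from linear minimax theory (Pilz, 1986). The main step here is to bound the bias at every frequency by the derivative in Lemma 4.

Let $P=V\#_{2/3}Q^*$, so that $v(P)=F/4$. Put $H=V^{1/2}(M^{1/2}Q^*M^{1/2})^{1/3}M^{1/2}$. This matrix is diagonalizable with positive eigenvalues, and $H^2=PM$, $H^3=Q^*M$. Fix $z\in\mathbb R^p$ and define, for real $u$,

$$\varphi(u)=e^u(e^{2u}I+H^2)^{-1}z=T_{e^u}z,\qquad\psi(u)=e^{2u}(e^{3u}I+H^3)^{-1}z.$$

We use the integral

$$\int_0^\infty\frac{x^{\alpha-1}}{1+x^l}\,dx=\frac{\pi/l}{\sin(\pi\alpha/l)},\qquad0<\mathrm{Re}\,\alpha<l.$$

It gives $\int_0^\infty\mathrm{tr}(M+\omega^3Q^{-1})^{-1}d\omega=\frac{2\pi}{3\sqrt3}f(Q)$. Differentiating at $Q^*$ in the direction $zz^T$, we get

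$$\frac{2\pi}{3\sqrt3}f'(Q^*)[zz^T]=\int_0^\infty\omega^3|(\omega^3I+H^3)^{-1}z|^2d\omega=\int_{\mathbb R}|\psi(u)|^2du.\tag{19}$$

The same integral gives the Fourier transforms

$$\int e^{i\nu u}\varphi(u)\,du=\frac{\pi/2}{\cosh(\pi\nu/2)}H^{i\nu-1}z,\qquad\int e^{i\nu u}\psi(u)\,du=\frac{\pi/3}{\sin(\pi(2+i\nu)/3)}H^{i\nu-1}z.$$

The first is the second times a scalar $\mu(\nu)$ that does not depend on $H$ or $z$, with

$$|\mu(\nu)|^2=\frac94\cdot\frac{\frac14+\frac12\cosh(2\pi\nu/3)}{\cosh^2(\pi\nu/2)}.$$

Fourier inversion, the Cauchy-Schwarz inequality and Plancherel's theorem give

$$\sup_u|\varphi(u)|^2\le\frac1{2\pi}\int|\mu|^2\int|\psi|^2=\frac9{4\pi^2}\Big(\frac12+\frac{4\pi}{3\sqrt3}\Big)\int|\psi|^2.$$

Here we used $\int_{\mathbb R}\cosh(ax)\cosh^{-2}(x)\,dx=\pi a/\sin(\pi a/2)$ at $a=4/3$ and as $a\to0$.

Combining this with (19), $|T_\omega z|^2\le3b_0f'(Q^*)[zz^T]$ for all $\omega$ and $z$. For any list in (6), the matrix $\sum_iz_iz_i^T$ is feasible in (4). Lemma 4 therefore gives $b(P)\le b_0F$. By (13) with $t=2b_0^{1/3}$,

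$$R(P^*)\le\tfrac34b_0^{1/3}F=\gamma c_*F.$$

Theorem 1 completes the proof. •

**Proof of Theorem 3:** By (7) it is enough to bound $R^d/F$.

*Normalization.* Multiply $V$, $P$ and $Q$ on both sides by $D^{-1/2}$, keep the same names, and define $T_\omega$ and $W_\omega$ from the new matrices. Introduce the two norms

$$\|c\|_v^2=c^T(V\#_{1/2}P)c,\qquad\|c\|_b=\sup_\omega|T_\omega^Tc|.$$

Let $e_j$ be the coordinate vectors and $r_j=(V^{2/3})_{jj}$. The original quantities satisfy

$$v=\tfrac14\sum_j\rho_j\|e_j\|_v^2,\qquad\rho_1\|e_1\|_b^2\le b\le p\sum_j\rho_j\|e_j\|_b^2,\tag{20}$$

$$F=\max_{Q\ge0,\ Q_{jj}\le1}\sum_j\rho_j(V\#_{1/3}Q)_{jj}\ge\sum_j\rho_jr_j.\tag{21}$$

For the upper bounds we scale $V$ so that its smallest eigenvalue is one. We compare $P$ with a scalar matrix $\alpha I$. If $g=T_\omega^Tc$ and $g^0=\omega(\omega^2V+\alpha I)^{-1}Vc$, then

$$g-g^0=(\omega^2V+P)^{-1}(\alpha I-P)g^0,\qquad(g^0)^TV^{-a}g^0\le\frac{c^TV^{1-a}c}{4\alpha}\quad(a\ge0).\tag{22}$$

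The inequality follows by diagonalizing $V$.

*Upper bound for all $p$.* Let $I\le V\le k^{27}I$, and choose the diagonal entries

$$P_j=\min(k^7,\,kr_j).$$

Then $kI\le P\le k^7I$. Fix $i$ and put $r=r_i$. Write $e_i=c'+c$, where $c'$ is the projection of $e_i$ on the eigenspaces of $V$ with eigenvalue at most $k^9$. Both parts have $V^{2/3}$-form at most $r$. Hence

$$c'^TVc'\le k^3r,\qquad c^TVc\le k^9r,\qquad c^TV^ac\le k^{9a-6}r\quad(0\le a\le2/3).$$

In particular $|c|^2\le k^{-6}r$, so $c'^TPc'\le2P_i+2k^7|c|^2\le4kr$. By (10), (11) and monotonicity of the mean, in that order,

$$\|c'\|_v^2\le2k^2r,\qquad\|c'\|_b^2\le\frac{c'^TVc'}{4k}\le\frac{k^2r}4,\qquad\|c\|_v^2\le k^{7/2}c^TV^{1/2}c\le k^2r.$$

To bound $\|c\|_b$, apply (22) with $\alpha=k^7$. It gives $|g^0|^2\le k^2r/4$ and

$$(g_j^0)^2\le r_j\,(g^0)^TV^{-2/3}g^0\le r_jk^{-10}r/4.$$

The vector $y=(k^7I-P)g^0$ is supported on coordinates where $P_j=kr_j$. Thus

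$$k|g-g^0|^2\le(g-g^0)^TP(g-g^0)\le y^TP^{-1}y\le\sum_j\frac{k^{14}r_jk^{-10}r}{4kr_j}=\frac{pk^3r}4.$$

We conclude that $\|e_i\|_v^2\le Ck^2r_i$ and $\|e_i\|_b^2\le Cpk^2r_i$. By (20) and (21), $v\le Ck^2F$ and $b\le Cp^2k^2F$. Now (13) gives $R^d\le Cp^{2/3}k^2F$. With $k=\kappa^{1/27}$, this is the upper bound in (ii). With $k=1$ it also covers $p=1$.

*Upper bound for $p=2$.* Let $V$ have eigenvalues $1$ and $k^3$, with orthonormal eigenvectors $c'$ and $c$. Number the coordinates so that $\delta=|c_1|=|c_2'|\le2^{-1/2}$. Then $r_2\ge r_1\ge(1+\delta^2k^2)/2$ and $r_2\ge k^2/2$. Choose

$$P_1=\max(1,\delta k),\qquad P_2=k.$$

By (10) and (11),

$$\|c'\|_v^2\le(2P_1)^{1/2}\le Cr_1,\qquad\|c'\|_b^2\le\tfrac14,\qquad\|c\|_v^2\le k^2.$$

In (22) with $\alpha=k$, the vector $g^0$ is parallel to $c$ and $|g^0|\le k/2$. So $|g-g^0|\le k\delta|g^0|/P_1\le|g^0|$, and $\|c\|_b\le k$.

In both norms, $\|e_1\|\le\|c'\|+\delta\|c\|$ and $\|e_2\|\le\|c'\|+\|c\|$. Hence $\|e_j\|^2\le Cr_j$, and (20) and (21) give (i).

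*Lower bound.* Take the first example of Section 5, so that $c^TVc$ now denotes the right side of (8). If $p>3$, extend $V$ by an identity block and put $\rho_j=1/p$ for $j>3$.

In the orthonormal coordinates $(c_1,c_-,c_+)$, the form (8) has matrix $(I+Z)^T\mathrm{diag}(1,k^9,k^{27})(I+Z)$, with $Z^2=0$ and $\|Z\|\le1/4$. So $\mathrm{cond}(V)\le3k^{27}$.

We first bound $F$. Write $e_1$ as the sum of $k^{-3}(e_2-e_3)/\sqrt2$, $k^{-9}(e_2+e_3)/\sqrt2$ and a remainder. Each of these three vectors satisfies $(c^TVc)^2|c|^2\le2$, and $c^TQc\le3|c|^2$ for $Q$ as in (21). By (10) and the triangle inequality, $(V\#_{1/3}Q)_{11}\le9\cdot6^{1/3}<17$. By (10), the other coordinates contribute at most $\sum_{j\ge2}\rho_jV_{jj}^{2/3}\le3$. Thus $F\le20$.

Now let $P$ be diagonal and suppose that $R(P)\le k^2/(200\pi)$. By (20), $\frac\pi2\|e_1\|_v^2\le k^2/100$ and $\|e_1\|_b\le k/10$. For $\omega>0$ put

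$$a=\omega T_\omega^Te_1=(V+\omega^{-2}P)^{-1}Ve_1.$$

Then

$$|a|\le k\omega/10,\qquad V(e_1-a)=\omega^{-2}Pa.\tag{23}$$

Since $W_\omega$ decreases in $\omega$, (12) also gives

$$(e_1-a)^TV(e_1-a)+\omega^{-2}a^TPa=e_1^TW_\omega e_1\le\frac{k^2}{100\,\omega}.\tag{24}$$

We obtain a contradiction from two frequencies.

Take $\omega=k^{-1}$. By (23), (24) and (8), the three numbers $a_1$, $1-a_1-k^3a_-$ and $1-a_1-k^9a_+$ are at most $0.1$ in absolute value. So $a_-\ge0.8k^{-3}$ and $|a_+|\le1.2k^{-9}$. Since $k\ge2$, both $|a_2|$ and $|a_3|$ are at least $k^{-3}/2$. By (24), $a^TPa\le k/100$, and hence

$$P_2+P_3\le k^7/25.$$

Take next $\omega=k^{-10}$, so that $|a|\le k^{-9}/10$. Multiply the identity in (23) by $(e_2+e_3)^T/\sqrt2$. The left side becomes

$$k^{18}(1-a_1-k^9a_+)\ge0.8k^{18}.$$

The right side is at most $k^{20}(P_2+P_3)|a|\le k^{18}/250$. This is a contradiction.

Therefore $R^d/F\ge k^2/(4000\pi)$. Choosing $k=(\kappa/3)^{1/27}$ proves the lower bound for $\kappa\ge3\cdot2^{27}$. For smaller $\kappa$ it follows from $\mathcal E\ge1$. •

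**Proof of Theorem 4:** We return to the original coordinates and scale $V$ so that $I\le V\le\kappa I$. Take $P=D^{2/3}$. By (11) and monotonicity of the mean,

$$b(P)\le\frac\kappa4\sum_j\frac{\rho_j}{P_j}=\frac\kappa4\mathrm{tr}(I\#_{1/3}D)\le\frac{\kappa F}4.$$

Also $P=I\#_{2/3}D\le V\#_{2/3}D$, so $v(P)\le\frac14\mathrm{tr}(V\#_{1/3}D)\le F/4$. By (13), $R^d\le3(\kappa/256)^{1/3}F$. Then (7) gives $\mathcal E\le(9\pi^2\kappa/64)^{1/3}$.

For the converse, take the second example of Section 5 and any diagonal $P$. Put $a=p^{-1}\sum_jP_j^{1/2}$. Since $V\ge I$, we have $v(P)\ge pa/4$. Let $\omega=a/\sqrt\kappa$. Using $V\mathbf 1=\kappa\mathbf 1$, $V\le\kappa I$ and $(1+x^2)^{-1}\ge1-x/2$ for $x\ge0$, we get

$$\mathbf 1^TT_\omega\mathbf 1\ge\omega\kappa\sum_j\frac1{a^2+P_j}\ge\frac{p\sqrt\kappa}{2a}.$$

Hence $b(P)\ge|T_\omega\mathbf 1|^2\ge p\kappa/(4a^2)$. By (13), $R^d\ge3p(\kappa/256)^{1/3}$. Parts (ii) and (iii) of Theorem 1 now give (9). Let $p\to\infty$. •

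**Proof of Theorem 5:** Fix $m$, let $h=\tau n^{-1/5}$ and let $\Lambda_n\to\Lambda$. Write $\bar A$ for the matrix of the limiting penalty and $\bar S=\bar G+\bar A$. Let $\bar b_m$ and $\bar v_m$ be the quantities $b_n$ and $v_n$ computed with $s=1$, $n=m$, $G=\bar G$ and penalty $\Lambda$. Put $c_K=\int K^2$ and $d_K=\int u^2K(u)\,du$.

*Expansion for fixed $m$.* Let $w_r=\sum_tK_{rt}$ and $\tilde\beta_r=w_r^{-1}\sum_tK_{rt}\beta_t$. As functions of $t$, the weights $K_{rt}$ have total variation $O(1/(nh))$, and the vectors $K_{rt}(\beta_t-\beta_r)$ have total variation $O(1/n)$. Summation by parts and (A.5) give, uniformly in $r$ and on $\Theta_n'$,

$$G_r=w_rM+o(1),\qquad d_r=w_rM(\tilde\beta_r-\beta_r)+o(h^2).$$

Here $w_r\ge1/2-o(1)$. Taylor's formula and the endpoint conditions give $\tilde\beta_r-\beta_r=O(h^2)$. The system (14) splits into seasons, with blocks of fixed order $mp$ and uniformly bounded inverses.

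Call a season interior if all its dates lie in $(nh,n-nh]$. The other seasons form a fraction $O(h)$ of the total. They contribute

$$O(h)\{h^4+(nh)^{-1}+\max_t|(\Delta\beta)_t|^2\}$$

to $n^{-1}E|\widehat\beta-\beta|^2$. On any $\lceil nh^{4/5}\rceil$ consecutive dates, each component of $\Delta\beta$ has root mean square $O(h^{8/5})$ and is within $O(h^{8/5})$ of an affine function. The maximum of an affine function on such a set is at most twice its root mean square. So $\max_t|(\Delta\beta)_t|=O(h^{8/5})$, and the contribution is $o(h^4)$.

On interior seasons, $w_r\to1$ and $nh\,\mathrm{Cov}(\xi_r)\to c_KM$ uniformly. The $\xi_r$ of one season are independent once $2h<1/m$. The variance term in $C_m$ is therefore $c_K\bar v_m/\tau$. Up to a remainder of mean square $o(h^4)$, the bias on these seasons is

$$\bar S^{-1}\{\bar G(\tilde\beta-\beta)-\bar A\beta\}=(\tilde\beta-\beta)-\bar S^{-1}\bar A\tilde\beta.\tag{25}$$

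*Upper bound.* On interior seasons, $|\tilde\beta_r-\beta_r|\le\epsilon^{1/2}h^2/2$. There $\Delta\tilde\beta$ is a moving average of $\Delta\beta$, so it obeys the seasonal bounds by Jensen's inequality. If $\Lambda=\epsilon^{-2}P^{-1}$, (18) and (25) give

$$C_m\le\tau^4/2+2b(P)+c_K\bar v_m/\tau.\tag{26}$$

*Lower bound.* The periodic path $\beta(x)=\epsilon^{1/2}(2\pi m)^{-2}\cos(2\pi mx)e_1$ lies in $\Theta_n'$. For it the last term in (25) vanishes, and the normalized squared bias tends to $d_K^2\tau^4/8$.

Next, let $(\vartheta_1,\ldots,\vartheta_m)$ attain $\bar b_m$. Let $\chi$ be smooth and compactly supported in $(0,1)$, with $\int\chi^2=1/2$. Define

$$\beta((l-1+x)/m)=n^{-2/5}\chi(x)\vartheta_l,\qquad0\le x\le1,\quad l=1,\ldots,m.$$

This path lies in $\Theta_n'$ for large $n$, and $\tilde\beta-\beta=o(h^2)$. By (25) its normalized squared bias tends to $\bar b_m/2$. Hence, with $c>0$ depending only on $K$,

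$$C_m\ge c\,(\tau^4+\bar b_m+\bar v_m/\tau).\tag{27}$$

*The limit in $m$.* Now let $m\to\infty$, so that $\epsilon\to0$ and $m\epsilon\to\infty$. If $C_m$ stays bounded along some choice of control parameters, then (27) bounds $\tau$ and $\bar b_m+\bar v_m$. By Lemmas 2 and 3, along a subsequence $\epsilon^2\Lambda\to P^{-1}$, $\bar b_m\to b(P)$ and $\bar v_m\to v(P)$. The matrix $P$ is diagonal if the penalties are. In (26), $\bar v_m\to v(P)$ as well.

For large $m$, the infimum of $C_m$ is therefore within factors depending only on $K$ of the infimum over $\tau$ and $P$ of

$$\tau^4+b(P)+v(P)/\tau=\tau^4+\tau^{-2/3}R(\tau^{-2/3}P).$$

The latter infimum is an absolute constant times $(\inf_PR(P))^{6/7}$. Over diagonal matrices, $\inf R=R^d$. Over all positive definite matrices, $c_*F\le\inf R\le\gamma c_*F$, by Theorems 1 and 2 applied to any design satisfying (A.3) and (A.4) with this $M$. Taking the ratio proves the theorem. •
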